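\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sinc}{sinc}

\title{Convergence or Blow-up of Shape-Constrained Gaussian Posteriors\\ for General Stationary Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\\
When a Gaussian process is conditioned on noisy data and on shape constraints at a growing set of knots, its Maximum A Posteriori (MAP) is known to converge to the constrained smoothing spline. We determine when the posterior distribution itself has a limit. The result holds in any dimension, for any stationary kernel whose spectrum has an interior point, and for any shape-preserving linear discretization. The posterior converges if and only if the constrained derivatives of the prior have continuous sample paths. Otherwise it escapes to infinity, whatever the data. For monotone and convex regression on an interval, we then write the posterior mean as a smoothing spline with a barrier which is monotone in the covariance. This gives the exact rate and profile of the blow-up for Mat\'ern and spline priors, in four regimes. It also gives the exact amount of tempering under which the posterior mean converges to the constrained spline.

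\bigskip
\noindent{\bf Keywords: correspondence; smoothing; inequality constraints; Gaussian process; posterior mean; entropic repulsion}

\section{Introduction}

Let $H$ be a Reproducing Kernel Hilbert Space (RKHS) of continuous functions on $Q=[0,1]^d$, and let $(x_i,y_i)_{1\le i\le n}$ be data in $Q\times\RR$. The smoothing spline is the minimizer on $H$ of
\begin{equation}\label{J}
J(u)=\|u\|_H^2+\frac1{\sigma^2}\sum_{i=1}^n(u(x_i)-y_i)^2 .
\end{equation}
Kimeldorf and Wahba \cite{KW} identified it with a posterior mean. The prior is the centered Gaussian process $U$ whose covariance is the kernel of $H$, and the noise has variance $\sigma^2$.

Suppose now that $u$ must belong to a closed convex set $C$, such as the set of nondecreasing functions or that of convex functions. The minimizer $\widehat u$ of $J$ on $H\cap C$ is the constrained spline of Micchelli and Utreras \cite{MU}. Bay and Grammont \cite{BG}, following \cite{BGM,MB}, replace $U$ by its piecewise linear interpolant $U_N$ and condition on the data and on $U_N\in C$. They prove that the MAP $\widehat u_N$ tends to $\widehat u$ as the knots become dense. Adaptive knots are treated in \cite{BLR} and error bounds in \cite{GBL}.

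The goal stated in \cite{BG} is to relate $\widehat u$ to the law of $U$ given the data and $U\in C$. Bayes' rule defines this law only if $\PP(U\in C)>0$, a condition that the convergence of the MAP does not require. One may therefore hope that the discretized posteriors define it in general. This is how the Brownian meander is obtained from random walks conditioned to stay positive \cite{Bol}.

Few results concern the posterior distribution itself. Jensen \cite{Jen} proves the convergence of spectral approximations under a regularity assumption which makes $\PP(U\in C)$ positive. Zhou, Ray, Pati and Bhattacharya \cite{ZRPB} show that the marginals of certain Gaussian vectors truncated to an orthant move away from the mode as the dimension grows. The practical gap between mean and MAP is studied in \cite{MRB}.

The aim of this paper is to decide when the limit exists, and to describe what happens when it does not. Sections 2 and 3 treat a stationary prior and constraints $Lu\ge0$, where $L$ runs over finitely many differential operators with constant coefficients. Our main result, Theorem \ref{main}, is the following alternative.
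\begin{itemize}
\item If every $LU$ has continuous sample paths, then $\PP(U\in C)>0$ and the posterior converges in total variation.
\item If not, the posterior and its mean tend to infinity in the uniform norm of every neighborhood of $Q$.
\end{itemize}
The first assertion is elementary. The second one says that there is no analogue of the meander in the stationary setting. It needs no assumption on the decay of the spectral measure or on the position of the knots.

Sections 4 and 5 treat the constraint $u^{(k)}\ge0$ on $[0,1]$, for $k=1,2$, with equispaced knots and a prior of Mat\'ern smoothness $\nu\le k$. Theorem \ref{profile} shows that $U_N/a_N$ converges under the posterior to a deterministic function $w\neq0$, which does not depend on the values $y_i$. This function solves the smoothing problem with zero data and a modified constraint:
\begin{center}
\begin{tabular}{lll}
smoothness & order of $a_N$ & $u^{(k)}\ge0$ is replaced by\\ \hline
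$\nu=k$ & $\log N$ & the obstacle $u^{(k)}\ge1$\\
$k-\frac12<\nu<k$ & $N^{k-\nu}\sqrt{\log N}$ & the obstacle $u^{(k)}\ge1$\\
$\nu=k-\frac12$ & $\sqrt N$ & a convex barrier $\int b(u^{(k)})$\\
$\nu<k-\frac12$ & $\sqrt N$ & the barrier $-\int\log u^{(k)}$
\end{tabular}
\end{center}
The convex cubic smoothing spline belongs to the third line. It is thus the limit of the modes of distributions which move away at speed $\sqrt N$.

The first two lines are instances of entropic repulsion. They parallel results on the Gaussian free field in dimension two \cite{BDG} and in higher dimensions \cite{BDZ}. The second line is also close to the results of Feldheim, Feldheim and Muirhead \cite{FFM} on fields with a spectral singularity. From these works we borrow the idea of extracting independent pieces from the field.

\section{Framework of Constrained Bayesian Estimation}

Let $E$ be the space of continuous functions on $Q$ with the uniform norm, and put $Q_\delta=[-\delta,1+\delta]^d$. Let $U$ be a centered stationary Gaussian field on $\RR^d$ with continuous paths and
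\[
\Cov(U(s),U(t))=K(s-t)=\int e^{i\lambda\cdot(s-t)}F(d\lambda).
\]
We write $\HH$ for its RKHS on $\RR^d$ and $H$ for its RKHS on $Q$. We assume that
\begin{equation}\tag{$H1$}\label{H1}
\text{the support of $F$ has an interior point.}
\end{equation}
Let $\LL$ be a finite set of linear differential operators with real constant coefficients. Their symbols are defined by $Le^{i\lambda\cdot t}=P_L(\lambda)e^{i\lambda\cdot t}$. The constraint set is the closed convex cone
\[
C=\{u\in E:\ Lu\ge0\text{ as a distribution in the interior of $Q$, for all }L\in\LL\}.
\]
We assume that the constraints can be satisfied strictly:
\begin{equation}\tag{$H2$}\label{H2}
\text{some $\psi\in C^\infty(\RR^d)$ satisfies $L\psi>0$ on $Q$ for all $L\in\LL$.}
\end{equation}
A discretization is a sequence of bounded linear operators $\pi_N:E\to E$ of finite rank such that
\begin{gather}
\pi_Nu\to u\ \text{ in $E$ for every }u\in E,\tag{$H3$}\label{H3}\\
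\pi_N(C)\subset C.\tag{$H4$}\label{H4}
\end{gather}
Hypothesis \eqref{H4} is the one used in \cite{BG}. For example, \eqref{H2}--\eqref{H4} hold for multi-affine interpolation on arbitrary tensor grids with mesh tending to zero, when $\LL$ consists of operators among $1$, $\partial_i$, $\partial_i^2$ and $\partial_i\partial_j$.

The norms $\|\pi_N\|$ are bounded by \eqref{H3}. Since $C$ is closed, \eqref{H3} and \eqref{H4} give
\begin{equation}\label{indic}
\one_C(\pi_Nu)\longrightarrow\one_C(u)\qquad(u\in E).
\end{equation}
We set $U_N=\pi_NU$. We use freely the Cameron--Martin formula, Gaussian integration by parts and Gaussian concentration \cite{Bog}. We also use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pre}.

\begin{prop}\label{slater}
For every $\delta>0$ there is a finite signed measure $\eta$, with a smooth density supported in $Q_\delta$, such that $h=K*\eta$ satisfies $Lh\ge1$ on $Q$ for all $L\in\LL$.
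\end{prop}

\begin{proof}
Suppose not. Then the linear space formed by the families $(L(K*\eta))_{L\in\LL}$ does not meet the open positive cone of $E^{\LL}$. By the Hahn--Banach theorem there are nonnegative measures $\tau_L$ on $Q$, not all zero, such that the distribution $T=\sum_LL^*\tau_L$ annihilates every $K*\eta$. By \eqref{H2}, $T(\psi)>0$, so $T\ne0$.

Take $\eta=T*\varphi*\varphi$, where $\varphi$ is an even mollifier with small support. We get $\int|\widehat T\widehat\varphi|^2dF=0$. The entire function $\widehat T\widehat\varphi$ is not zero, so this contradicts \eqref{H1}.
\end{proof}

We fix $\delta$, $\eta$ and $h$. When all the $Lg$ are bounded on $Q$, we put $|g|_\LL=\max_L\sup_Q|Lg|$. The violation of the discretized constraints is measured by
\[
M_N(u)=\inf\{r\in\RR:\ \pi_N(u+rh)\in C\}.
\]

\begin{prop}\label{gauge}
For $N$ large, $M_N(u)$ is a finite sublinear function of $\pi_Nu$, and
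\begin{equation}\label{gaugeprop}
M_N(u)\le r\iff\pi_N(u+rh)\in C,\qquad\quad |M_N(u+g)-M_N(u)|\le|g|_\LL .
\end{equation}
Moreover $\PP(U_N\in C)>0$.
\end{prop}

\begin{proof}
We have $h\in C$ and $|g|_\LL\,h\pm g\in C$. By \eqref{H4}, this gives the equivalence in \eqref{gaugeprop} and $M_N(\pm g)\le|g|_\LL$. Since $\pi_N$ has finite rank, every $\pi_Nu$ equals $\pi_Ng$ for some smooth $g$. Hence $M_N<+\infty$.

If $M_N(u)=-\infty$, then $-\pi_Nh\in C$. For large $N$ this is excluded by \eqref{indic}, because $-h\notin C$. Sublinearity holds because $C$ is a convex cone, and it implies the inequality in \eqref{gaugeprop}. Finally, $\PP(\pi_N(U+rh)\in C)>0$ for some $r$, and the laws of $U+rh$ and $U$ are equivalent.
\end{proof}

Put $\Phi(u)=\frac1{2\sigma^2}\sum_i(u(x_i)-y_i)^2$. The posterior is the probability $\PP_N$ defined by
\begin{equation}\label{post}
\frac{d\PP_N}{d\PP}\ \propto\ \one_C(U_N)\,e^{-\Phi(U_N)} .
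\end{equation}
For piecewise linear interpolation, the law of $U_N$ under $\PP_N$ is the posterior of \cite{BG}. We write $\EE_N$ and $\Var_N$ for moments under $\PP_N$. The posterior means of $U$ and $U_N$ are
\[
\mu_N(t)=\EE_NU(t)\quad(t\in\RR^d),\qquad m_N=\EE_NU_N=\pi_N\mu_N\in C .
\]

\begin{prop}\label{fluct}
For every $W$ in the Gaussian space of $U$, $\Var_NW\le\Var W$. Moreover
\[
\EE_N\max_{Q_\delta}|U-\mu_N|\le\EE\max_{Q_\delta}|U|,\qquad \EE_N\|U_N-m_N\|_E\le\EE\|U_N\|_E .
\]
\end{prop}

\begin{proof}
Harg\'e's inequality \cite{Har} is the following. If $Y$ has a log-concave density with respect to the law of a centered Gaussian vector $X$, then $\EE\Psi(Y-\EE Y)\le\EE\Psi(X)$ for every convex $\Psi$. The density \eqref{post} is a log-concave function of $U_N$. We apply the inequality to $(U_N,W)$ and to $(U_N,U(s_1),\dots,U(s_p))$, and we let the points $s_j$ become dense.
\end{proof}

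The fluctuations of the posterior are therefore always bounded, and only its mean can diverge.

\section{Convergence Result}

We first draw three consequences of the assumption
\begin{equation}\tag{$B$}\label{B}
\|m_N\|_E+\Big|\int\mu_N\,d\eta\Big|\quad\text{is bounded along a subsequence.}
\end{equation}
In the three propositions below, $N$ runs along this subsequence. The first one says that the posterior keeps some mass at a fixed distance from the boundary.

\begin{prop}\label{inside}
Under \eqref{B} there is $\kappa>0$ such that $\PP_N(M_N(U)\le-1)\ge\kappa$.
\end{prop}

\begin{proof}
The event is $\{\pi_N(U-h)\in C\}$. Let $\xi=\int U\,d\eta$. The Cameron--Martin formula for the shift $h$ gives
\[
\PP_N(M_N(U)\le-1)=\EE_N\exp\Big(-\xi-\tfrac12\Var\xi-\Phi(U_N+\pi_Nh)+\Phi(U_N)\Big).
\]
The exponent is an affine function of $(\xi,U_N)$, and its mean under $\PP_N$ is bounded by \eqref{B}. Jensen's inequality concludes the proof.
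\end{proof}

The next proposition is the main step. Positivity bounds the size of $LU_N$ on a set of fixed measure. If $LU$ has infinite variance, this compresses arbitrarily many Gaussian modes, and an integration by parts shows that this is incompatible with Proposition \ref{inside}.

\begin{prop}\label{finitevar}
Under \eqref{B}, $\int|P_L|^2dF<\infty$ for every $L\in\LL$.
\end{prop}

\begin{proof}
For $z\in\ZZ^d$ put $B_z=z+[0,1)^d$ and $v_z=\max_L\int_{B_z}|P_L|^2dF<\infty$. Suppose that $\sum_zv_z=\infty$. Then $\sum_z\min(1,v_z)=\infty$. Since $\LL$ is finite, there are an operator $L\in\LL$ and finite sets $\mathcal Z\subset\ZZ^d$ such that $v_z=\int_{B_z}|P_L|^2dF$ for $z\in\mathcal Z$ and
\[
\Lambda=\sum_{z\in\mathcal Z}\min(1,v_z)
\]
is arbitrarily large. We shall prove that $\Lambda\lesssim\sqrt\Lambda$, which is a contradiction. The constants implied by $\lesssim$ do not depend on $\mathcal Z$, on $N$, or on the mollifier chosen below.

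\emph{Step 1: a family of directions.} Let $r=1/\max(1,v_z)$ on $B_z$ for $z\in\mathcal Z$, and $r=0$ elsewhere. For $t\in Q'=[\frac13,\frac23]^d$ define the smooth function
\[
g_t(s)=\operatorname{Re}\int r(\lambda)\overline{P_L(\lambda)}\,e^{i\lambda\cdot(s-t)}F(d\lambda).
\]
It belongs to $\HH$, and $\|g_t\|_\HH^2\le\int r^2|P_L|^2dF\le\Lambda$. Let $W(t)$ be the element of the Gaussian space such that $\Cov(W(t),U(\cdot))=g_t$. Then $\Var W(t)\le\Lambda$ and $\|g_t\|_E^2\le K(0)\Lambda$.

For $L'\in\LL$, consider the complex measure $\tau=r\overline{P_L}P_{L'}F$. The Cauchy--Schwarz inequality gives $|\tau|(B_z)\le\min(1,v_z)$. Let $s\in Q$. We bound $\one_{Q'}(t)$ by a multiple of $e^{-|s-t|^2/2}$ and then use Schur's test:
\begin{equation}\label{L2}
\int_{Q'}|L'g_t(s)|^2dt\lesssim\iint e^{-|\lambda-\lambda'|^2/2}\,|\tau|(d\lambda)\,|\tau|(d\lambda')\lesssim\sum_{z\in\mathcal Z}|\tau|(B_z)^2\le\Lambda .
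\end{equation}

\emph{Step 2: a nonnegative observable.} Choose an even smooth probability density $\varphi$, supported in $[-\frac16,\frac16]^d$, with $\widehat\varphi\ge\frac12$ on the support of $r$. For $t\in Q'$ put
\[
X(t)=(\varphi*LU_N)(t)=\int (L\varphi)(t-s)\,U_N(s)\,ds .
\]
The family $(g_t)_{t\in Q'}$ is compact in $E$. By \eqref{H3}, the prior covariance of $W(t)$ and $X(t)$ thus converges, uniformly in $t$, to $\int r|P_L|^2\widehat\varphi\,dF\ge\Lambda/2$. We fix $N$ so large that
\begin{equation}\label{cov}
\Cov(W(t),X(t))\ge\Lambda/3\qquad(t\in Q').
\end{equation}

Under $\PP_N$ we have $X(t)\ge0$. Let $\chi\ge0$ be a fixed smooth function, compactly supported in the interior of $Q$ and equal to $1$ on $[\frac16,\frac56]^d$. As $Lm_N$ is a nonnegative measure,
\[
\int_{Q'}\EE_NX(t)\,dt\le\int m_N\,L^*\chi\lesssim1 .
\]
Hence $\EE_NX(t)\lesssim1$ on a set $A\subset Q'$ with $|A|\ge|Q'|/2$. The law of $X(t)$ under $\PP_N$ is log-concave, and a nonnegative log-concave variable satisfies $\EE X^2\le2(\EE X)^2$ \cite{KPB}. Therefore
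\begin{equation}\label{X2}
\EE_N\int_AX(t)^2dt\lesssim1 .
\end{equation}

\emph{Step 3: integration by parts.} Let $G=\min(1,\max(0,-M_N(U)))$. This is a Lipschitz function of $U_N$ which vanishes when $U_N\notin C$. By Proposition \ref{inside}, $\EE_NG\ge\kappa$. Write $\partial_g$ for the derivative with respect to $U$ in the direction $g$, and set
\[
R(t)=\partial_{g_t}G-G\,\partial_{g_t}\big[\Phi(U_N)\big].
\]
Gaussian integration by parts, applied to $Ge^{-\Phi(U_N)}$ and to $X(t)Ge^{-\Phi(U_N)}$, gives
\begin{align}
\EE_N[G\,W(t)]&=\EE_NR(t),\label{ibp1}\\
\EE_N[G\,W(t)X(t)]&=\EE_N[R(t)X(t)]+\Cov(W(t),X(t))\,\EE_NG .\label{ibp2}
\end{align}

By Rademacher's theorem on the finite-dimensional space $\pi_N\HH$, the map $g\mapsto\partial_gG$ is almost surely a continuous linear form on $\HH$. By \eqref{gaugeprop} it satisfies $|\partial_gG|\le|g|_\LL$. Take $g=\int_{Q'}a(t)g_t\,dt$. Then \eqref{L2} gives $|g|_\LL\lesssim\sqrt\Lambda\,\|a\|_{L^2}$, so by duality $\int_{Q'}(\partial_{g_t}G)^2dt\lesssim\Lambda$ almost surely.

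The second term of $R(t)$ is $\lesssim\sqrt\Lambda\sum_i|U_N(x_i)-y_i|$. The second moments of $U_N(x_i)$ under $\PP_N$ are bounded, by \eqref{B} and Proposition \ref{fluct}. Thus
\[
\EE_N\int_{Q'}R(t)^2dt\lesssim\Lambda .
\]
Since $\Var_NW(t)\le\Lambda$, identity \eqref{ibp1} gives $\kappa|\EE_NW(t)|\le|\EE_NR(t)|+\sqrt\Lambda$. It follows that $\EE_N\int_{Q'}W(t)^2dt\lesssim\Lambda$ as well.

Finally we integrate \eqref{ibp2} over $A$. With \eqref{cov}, \eqref{X2} and the Cauchy--Schwarz inequality, we obtain
\[
\frac{\kappa|A|}{3}\,\Lambda\le\EE_N\int_A\big(|W(t)|+|R(t)|\big)X(t)\,dt\lesssim\sqrt\Lambda . \qedhere
\]
\end{proof}

\begin{prop}\label{cont}
Under \eqref{B}, every $LU$ is almost surely a continuous function.
\end{prop}

\begin{proof}
By Proposition \ref{finitevar}, $s^2=\max_L\int|P_L|^2dF$ is finite, and $|g|_\LL\le s\|g\|_\HH$ for all $g\in\HH$. So $M_N$ is $s$-Lipschitz along $\HH$. Let $r_N$ be a median of $M_N(U)$ under the prior. We claim that $r_N$ is bounded above.

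The function $p(r)=\EE[e^{-\Phi(U_N)};\,M_N(U)\le r]$ is log-concave, and $p(-1)\ge\kappa\,p(0)$ by Proposition \ref{inside}. If $r_N>0$, this and Gaussian concentration give
\[
p(r_N)\le\kappa^{-r_N}p(0)\le\kappa^{-r_N}\,\PP(M_N(U)\le0)\le\kappa^{-r_N}e^{-r_N^2/(2s^2)} .
\]
On the other hand, choose $\gamma$ such that $\PP(\Phi(U_N)>\gamma)\le\frac14$ for all $N$. Then $p(r_N)\ge e^{-\gamma}/4$. Hence $r_N\le r_0$ for some constant $r_0>0$. By \eqref{gaugeprop} and \eqref{indic}, we get $\PP(U+r_0h\in C)\ge\frac12$.

The mollifications of $LU$ converge in mean square, at each point, to a stationary Gaussian field $Y$ which is continuous in mean square. With probability at least $\frac12$, we have $Y\ge-r_0|h|_\LL$ on a given countable dense subset of the interior of $Q$. By concentration and symmetry, $Y$ is almost surely bounded on this subset.

We now use Belyaev's alternative (\cite{Bel}; see \cite[Section 1.5]{AT} for fields). It states that a separable stationary Gaussian field, continuous in mean square, is either almost surely continuous or almost surely unbounded on every open set. So $Y$ has a continuous modification, and this modification is the distribution $LU$.
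\end{proof}

\begin{theorem}\label{main}
Assume \eqref{H1}--\eqref{H4}. For any data and any $\delta>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $L\in\LL$, $LU$ is almost surely a continuous function.
\item[(ii)] $\PP(U\in C)>0$.
\item[(iii)] $\PP_N$ converges in total variation.
\item[(iv)] $\liminf_N\max_{Q_\delta}|\mu_N|<\infty$.
\end{enumerate}
When they hold, the limit is the law of $U$ given the data and $U\in C$. When they fail, $\PP_N(\max_{Q_\delta}|U|\le R)\to0$ for every $R$.
\end{theorem}

\begin{proof}
If (i) holds, then $U+rh\in C$ with positive probability for $r$ large, and the Cameron--Martin theorem gives (ii). If (ii) holds, then \eqref{indic} and dominated convergence give (iii) and identify the limit. If (iv) fails, Proposition \ref{fluct} gives the last assertion of the theorem, so (iii) fails. Finally (iv) implies \eqref{B}, and (i) follows from Proposition \ref{cont}.
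\end{proof}

\begin{remark}
The neighborhood $Q_\delta$ enters only through the support of $\eta$. The proofs apply to any compactly supported finite signed measure $\eta$ such that $L(K*\eta)\ge1$ in the interior of $Q$.

For instance, let $\LL=\{\partial_1\}$ and $K(t)=K_0(|t|)$, where $K_0$ has a continuous negative derivative on $(0,\infty)$. Then
\[
\partial_1\big[K(t-e_1)-K(t)\big]=|K_0'(|t-e_1|)|\,\frac{1-t_1}{|t-e_1|}+|K_0'(|t|)|\,\frac{t_1}{|t|}
\]
is bounded below by a positive constant in the interior of $Q$. So $\eta$ can be carried by two corners of $Q$. For multi-affine interpolation these corners are knots, and $\int\mu_N\,d\eta=\int m_N\,d\eta$. In this case the failure of (i) implies $\|m_N\|_E\to\infty$, so the blow-up takes place on $Q$ itself.
\end{remark}

\begin{remark}
Differentiability of the kernel is not the right criterion. Let $d=1$, $L=d^k/dt^k$, and let $F$ have a density of order $|\lambda|^{-2k-1}(\log|\lambda|)^{-\gamma}$ at infinity. Then $K$ is of class $C^{2k}$ as soon as $\gamma>1$. By the Dudley--Fernique criterion \cite[Section 1.5]{AT}, (i) holds only when $\gamma>2$.
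\end{remark}

\section{Variational Correspondence for the Posterior Mean}

From now on $d=1$, the constraint is $u^{(k)}\ge0$ with $k\in\{1,2\}$, and $\pi_N$ is piecewise linear interpolation at the knots $t_j=j/N$. The covariance matrix $\Gamma_N$ of $(U(t_j))_j$ is invertible by \eqref{H1}.

We use the notation of \cite{BG}. The space $H_N=\pi_NE$ carries the norm $\|v\|_{H_N}^2=c_v^\top\Gamma_N^{-1}c_v$, where $c_v=(v(t_j))_j$. The posterior density of $U_N$ on $H_N$ is proportional to $\one_C\,e^{-J_N/2}$, where $J_N(v)=\|v\|_{H_N}^2+2\Phi(v)$.

By \cite[Section 3]{BG}, $\|\pi_Nu\|_{H_N}\le\|u\|_H$, and kernel interpolation is an isometry $\rho_N:H_N\to H$ with $\pi_N\rho_Nv=v$. Since $H$ embeds compactly in $E$, we obtain the following compactness property.
\begin{quote}
$(*)$\quad If $\|v_N\|_{H_N}$ is bounded, a subsequence of $(v_N)$ converges in $E$ to some $v\in H$, and $\|v\|_H\le\liminf\|v_N\|_{H_N}$ along this subsequence.
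\end{quote}

Let $Dv=(N^k\Delta^kv(t_j))_{0\le j\le N-k}$ be the vector of forward difference quotients. The map $D:H_N\to\RR^{N-k+1}$ is onto, and $v\in H_N$ belongs to $C$ if and only if $Dv\ge0$. Let $\Sigma_N$ be the prior covariance of $DU_N$. Let $\Sigma_N'$ be its covariance given the data, without the constraint.

For a positive definite $p\times p$ matrix $\Sigma$ and $x\in(0,\infty)^p$, we define the barrier
\begin{equation}\label{S}
S_\Sigma(x)=\sup_{\theta\in\RR^p}\Big\{-\log\EE\big[e^{\theta\cdot Z};\,Z\ge-x\big]\Big\},\qquad Z\sim\mathcal N(0,\Sigma).
\end{equation}
It is a Gaussian version of the entropic barrier of Bubeck and Eldan \cite{BE}. Its key property is (b) below, a one-sided counterpart of Anderson's inequality \cite{And}. We write $\|\cdot\|_1$ for the trace norm, and we identify scalars with constant vectors.

\begin{prop}\label{barrier}
\begin{enumerate}
\item[(a)] $S_\Sigma$ is nonnegative, convex and nonincreasing, and $S_{r^2\Sigma}(rx)=S_\Sigma(x)$ for $r>0$. It is additive over independent blocks, and it does not increase when coordinates are deleted.
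\item[(b)] If $\Sigma\le\Sigma'$ as quadratic forms, then $S_\Sigma\le S_{\Sigma'}$.
\item[(c)] $-\log\PP(Z\ge-x)\le S_\Sigma(x)\le-\sum_j\log\PP(|Z_j|\le x_j)$.
\item[(d)] For $\varepsilon>0$, $S_\Sigma(x+\varepsilon)\le S_{\Sigma'}(x)+c_1\varepsilon^{-2}\|\Sigma-\Sigma'\|_1$, where $c_1$ is an absolute constant.
\item[(e)] $0\le S_\Sigma(x)-\frac12\log\det(2\pi\Sigma)+\sum_j(1+\log x_j)\le\frac12\sum_jx_j^2(\Sigma^{-1})_{jj}$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Convexity follows from Pr\'ekopa's theorem. The other properties can be read off \eqref{S}.

(b) The origin is interior to $\{z\ge-x\}$. So the supremum in \eqref{S} is attained at some $\theta$, and $\EE[Ze^{\theta\cdot Z};Z\ge-x]=0$. Let $\gamma_\Sigma$ be the density of $Z$. The function
\[
\Psi(y)=\int_{z\ge-x}e^{\theta\cdot z}\gamma_\Sigma(z-y)\,dz
\]
is log-concave, and $\nabla\Psi(0)=0$. Therefore $\Psi\le\Psi(0)=e^{-S_\Sigma(x)}$. Averaging over $y\sim\mathcal N(0,\Sigma'-\Sigma)$ gives $\EE[e^{\theta\cdot Z'};Z'\ge-x]\le e^{-S_\Sigma(x)}$ for $Z'\sim\mathcal N(0,\Sigma')$.

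(c) For the lower bound take $\theta=0$. By symmetry, the expectation in \eqref{S} is at least $\PP(|Z_j|\le x_j\text{ for all }j)$. By \v Sid\'ak's inequality \cite{Sid}, this probability is at least $\prod_j\PP(|Z_j|\le x_j)$.

(d) We have $\Sigma\le\Sigma'+R$, where $R=|\Sigma-\Sigma'|+rI$ and $r>0$. By (b), and by writing a vector with covariance $\Sigma'+R$ as an independent sum,
\[
S_\Sigma(x+\varepsilon)\le S_{\Sigma'+R}(x+\varepsilon)\le S_{\Sigma'}(x)+S_R(\varepsilon).
\]
A standard normal variable $\zeta$ satisfies $-\log\PP(|\zeta|\le y)\le c_1y^{-2}$. So (c) gives $S_R(\varepsilon)\le c_1\varepsilon^{-2}\operatorname{tr}R$. Let $r\to0$.

(e) For the lower bound take $\theta_j=-1/x_j$ and use $\gamma_\Sigma\le\det(2\pi\Sigma)^{-1/2}$. For the upper bound, let $q$ be the density of a vector $Y$ such that the $Y_j+x_j$ are independent exponential variables with means $x_j$. Since $\EE Y=0$, Jensen's inequality gives, for every $\theta$,
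\[
-\log\EE[e^{\theta\cdot Z};Z\ge-x]\le\EE\log\frac{q(Y)}{\gamma_\Sigma(Y)}=-\sum_j(1+\log x_j)+\tfrac12\log\det(2\pi\Sigma)+\tfrac12\sum_jx_j^2(\Sigma^{-1})_{jj}.\qedhere
\]
\end{proof}

\begin{prop}\label{mean}
The posterior mean $m_N$ is the unique minimizer of
\[
\tfrac12J_N(v)+S_{\Sigma_N'}(Dv)
\]
on $\{v\in H_N:Dv>0\}$. Moreover $S_{\Sigma_N}-c_0\le S_{\Sigma_N'}\le S_{\Sigma_N}$, where $c_0$ does not depend on $N$.
\end{prop}

\begin{proof}
Let $\bar x$ be the mean of $DU_N$ under the unconstrained posterior. Let $v(x)$ minimize $J_N$ subject to $Dv=x$. Then $v(x)$ is the conditional mean of $U_N$ given the data and $DU_N=x$. It is affine in $x$, and
\[
J_N(v(x))=\min J_N+(x-\bar x)^\top(\Sigma_N')^{-1}(x-\bar x).
\]
The constraint involves only $DU_N$, so $m_N=v(Dm_N)$.

Let $\ell(\theta)=\log\EE[e^{\theta\cdot(\bar x+Z)};\,\bar x+Z\ge0]$ with $Z\sim\mathcal N(0,\Sigma'_N)$. Its Legendre transform $\ell^*$ has the unique minimizer $\nabla\ell(0)=Dm_N>0$. Completing the square gives
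\[
\ell^*(x)=\tfrac12(x-\bar x)^\top(\Sigma_N')^{-1}(x-\bar x)+S_{\Sigma_N'}(x),
\]
and the first assertion follows.

The upper bound on $S_{\Sigma'_N}$ follows from $\Sigma_N'\le\Sigma_N$ and Proposition \ref{barrier}(b). With respect to the prior, the centered unconstrained posterior has a density proportional to $\exp(-\sum_iU_N(x_i)^2/2\sigma^2)$. By Jensen's inequality this density is at most $e^{c_0}$, where $c_0=n\max_t\Var U(t)/2\sigma^2$. This gives the lower bound.
\end{proof}

\section{Rate and Profile of the Blow-up}

We now assume that
\begin{equation}\tag{$H5$}\label{H5}
\text{$F$ has a continuous positive density $f(\lambda)\sim c\,|\lambda|^{-2\nu-1}$ as $|\lambda|\to\infty$, with $0<\nu\le k$.}
\end{equation}
Then $H$ is the Sobolev space $H^{\nu+1/2}(0,1)$, with an equivalent norm. Put $\alpha=k-\nu$ and $g(\lambda)=\lambda^{2k}f(\lambda)$, so that $g(\lambda)\sim c|\lambda|^{2\alpha-1}$. With $\sinc x=\sin x/x$, the matrix $\Sigma_N$ is the Toeplitz matrix
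\begin{equation}\label{toep}
(\Sigma_N)_{jl}=\int e^{i(j-l)\lambda/N}\sinc^{2k}\Big(\frac{\lambda}{2N}\Big)g(\lambda)\,d\lambda=N^{2\alpha}\int e^{i(j-l)\omega}g_N(\omega)\,d\omega,
\end{equation}
where $g_N(\omega)=N^{1-2\alpha}g(N\omega)\sinc^{2k}(\omega/2)$. For $0<\alpha\le\frac12$, dominated convergence shows that $g_N$ tends in $L^1(\RR)$ to
\[
g_\infty(\omega)=c\,|\omega|^{2\alpha-1}\sinc^{2k}(\omega/2).
\]

This section and the previous one also apply without change to the \emph{spline prior}, defined by $\|u\|_H^2=\sum_{i<k}u^{(i)}(0)^2+\int_0^1(u^{(k)})^2$. This prior is not stationary. However $\Gamma_N$ is invertible, Proposition \ref{fluct} holds on $Q$, and \eqref{toep} holds with $g=c=1/2\pi$ and $\alpha=\frac12$.

We define
\begin{equation}\label{aN}
a_N=\begin{cases}2\sqrt c\,\log N,&\alpha=0,\\[2pt] s_\alpha N^\alpha\sqrt{2(1-2\alpha)\log N},\quad\text{where } s_\alpha^2=\int g_\infty,&0<\alpha<\frac12,\\[2pt] \sqrt N,&\alpha\ge\frac12.\end{cases}
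\end{equation}
Let $I\subset[0,1]$ be a compact interval of positive length, and let $x$ be a positive continuous function on $I$. We write $S_N(I,x)$ for the barrier of the submatrix of $\Sigma_N$ indexed by $\{j:t_j\in I\}$, evaluated at $(a_Nx(t_j))_j$. The next three propositions give the behavior of the barrier in the different regimes.

\begin{prop}\label{obstacle}
Let $0\le\alpha<\frac12$ and let $x$ be constant. Then $S_N(I,x)/a_N^2$ tends to $0$ if $x>1$, and to $+\infty$ if $x<1$.
\end{prop}

\begin{proof}
The diagonal entry $\sigma_N^2$ of $\Sigma_N$ is equivalent to $2c\log N$ if $\alpha=0$, and to $s_\alpha^2N^{2\alpha}$ otherwise. In both cases $a_N^2/(2\sigma_N^2)\sim(1-2\alpha)\log N$. Proposition \ref{barrier}(c) gives $S_N(I,x)\le N^{1-x^2(1-2\alpha)+o(1)}$. For $x>1$ this is $o(N^{2\alpha})$, which proves the first assertion. Assume now that $x<1$.

\emph{Case $\alpha>0$.} Fix $s$ with $xs_\alpha<s<s_\alpha$. The ratio $N^{1-2\alpha}g(N\omega)/(c|\omega|^{2\alpha-1})$ tends to $1$ locally uniformly on $\RR\setminus\{0\}$. So there is a continuous compactly supported $g_0\ge0$, with $\int g_0>s^2$, such that $g_N\ge g_0$ for $N$ large. For a large fixed integer $p$, the Riemann sums satisfy
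\[
\frac{2\pi}p\sum_{l\in\ZZ}g_0\Big(\omega+\frac{2\pi l}p\Big)\ge s^2\qquad(\omega\in\RR).
\]
By \eqref{toep} and Parseval's identity, the submatrix of $\Sigma_N$ indexed by multiples of $p$ dominates $s^2N^{2\alpha}$ times the identity. Let $\zeta$ be standard normal. Proposition \ref{barrier}(a)--(c) gives
\[
S_N(I,x)\ge\frac{|I|N}{2p}\,\PP\big(sN^\alpha\zeta<-xa_N\big)=N^{1-(xs_\alpha/s)^2(1-2\alpha)+o(1)} .
\]
The limiting exponent is larger than $2\alpha$, as required.

\emph{Case $\alpha=0$.} We use a standard decomposition into fields of finite range. Choose $c'<c$ and $\varepsilon>0$ with $(1-\varepsilon)\sqrt{c'}>x\sqrt c$, and put $p=\lfloor N^{1-\varepsilon}\rfloor$. Let $q$ be the probability density proportional to $\lambda^{2k}\widehat\varphi(\lambda)^2$, where $\varphi$ is an even mollifier supported in $[-\frac12,\frac12]$. Its Fourier transform $\widehat q$ is smooth, is supported in $[-1,1]$, and satisfies $\widehat q(0)=1$. Set
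\[
\widetilde g(\lambda)=2c'\int_{N/p}^Nq(\lambda/r)\,\frac{dr}{r^2}.
\]
We have $\widetilde g(\lambda)\le c'/|\lambda|$ and $\widetilde g(\lambda)\lesssim\lambda^{2k}(p/N)^{2k+1}$. Hence $\widetilde g\le g$ on $\RR$ for $N$ large. Replacing $g$ by $\widetilde g$ in \eqref{toep}, we get a positive definite matrix $\widetilde\Sigma\le\Sigma_N$ with entries
\[
\widetilde\Sigma_{jl}=2c'\int_{1/p}^1\EE\,\widehat q\big(u(j-l+V)\big)\,\frac{du}u .
\]
Here $V$ is a sum of $2k$ independent uniform variables on $[-\frac12,\frac12]$. These entries vanish for $|j-l|\ge p+k$. Deleting $V$ changes them by $O(1)$, so that, uniformly for $|j-l|\le p$,
\[
\widetilde\Sigma_{jl}=2c'\big(\log p-\log\max(1,|j-l|)\big)+O(1).
\]

Consider centered Gaussian vectors of length $p$ with covariances $\log p-\log\max(1,|j-l|)+O(1)$. By \cite[Theorem 1.2]{DRZ}, their maximum divided by $\log p$ tends to $\sqrt2$ in probability. So if $Z\sim\mathcal N(0,\widetilde\Sigma)$, the minimum of $p$ consecutive coordinates is $-(2\sqrt{c'}+o(1))\log p$ in probability. For $N$ large it is below $-xa_N$ with probability at least $\frac12$. The interval $I$ contains at least $|I|N^\varepsilon/3$ independent blocks of this kind. By Proposition \ref{barrier}(a)--(c), $S_N(I,x)\ge\frac13|I|N^\varepsilon\log2$, which is much larger than $a_N^2$.
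\end{proof}

For $\alpha=\frac12$, let $A_p$ be the $p\times p$ matrix with entries $\int e^{i(j-l)\omega}g_\infty(\omega)d\omega$. If $k=1$, it is $2\pi c$ times the identity. If $k=2$, it is $2\pi c$ times the tridiagonal matrix with diagonals $(\frac16,\frac23,\frac16)$.

\begin{prop}\label{critical}
Let $\alpha=\frac12$. The limit $b_*(x)=\lim_{p}p^{-1}S_{A_p}(x)$ exists for every $x>0$. The function $b_*$ is finite, nonnegative, convex and nonincreasing, and $b_*(0+)=+\infty$. For every positive continuous function $x$ on $I$,
\[
\frac1NS_N(I,x)\longrightarrow\int_Ib_*(x(t))\,dt .
\]
If $k=1$, then $b_*(x)=\sup_\theta\{-\theta^2/2-\log\PP(\zeta\le\theta+x/\sqrt{2\pi c})\}$, with $\zeta$ standard normal.
\end{prop}

\begin{proof}
The functions $b_p(x)=p^{-1}S_{A_p}(x)$ are convex, and $0\le b_p(x)\lesssim x^{-2}$ by Proposition \ref{barrier}(c). They are thus uniformly Lipschitz on compact subsets of $(0,\infty)$.

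The matrix $A_{pp'}$ is at trace distance $O(p')$ from the block diagonal matrix with $p'$ blocks $A_p$. Applying Proposition \ref{barrier}(d) in both directions, we get $|b_{pp'}-b_p|\lesssim\varepsilon+\varepsilon^{-2}/p$ on compact sets, for every $\varepsilon\in(0,1)$. Comparing $b_p$ and $b_{p'}$ with $b_{pp'}$ shows that $(b_p)$ converges locally uniformly. Since $A_p$ dominates $2\pi c/3$ times the identity, Proposition \ref{barrier}(b) and (e) give $b_*(0+)=+\infty$. For $k=1$, additivity gives $b_*=b_1$, which is the stated formula.

By \eqref{toep}, $\|\Sigma_N/N-A_{N-k+1}\|_1\le N\int|g_N-g_\infty|=o(N)$. So the submatrix of $\Sigma_N/N$ indexed by $I$ is at trace distance $o(N)+O(N/p)$ from a block diagonal matrix with blocks $A_p$ and at most one shorter block. For fixed $p$, the oscillation of $x$ on each block tends to zero. By Proposition \ref{barrier}(a) and (d),
\[
\limsup_N\Big|\frac1NS_N(I,x)-\int_Ib_p(x(t))\,dt\Big|\lesssim\varepsilon+\varepsilon^{-2}/p .
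\]
Let $p\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{prop}\label{logb}
Let $\alpha>\frac12$. There are constants $e_N$ such that, for every vector $z>0$,
\[
0\le S_{\Sigma_N}(a_Nz)-e_N+\sum_j\log z_j\le o(N)\max_jz_j^2 .
\]
\end{prop}

\begin{proof}
By Proposition \ref{barrier}(e), it is enough to show that $\max_j(\Sigma_N^{-1})_{jj}=o(1/N)$. The number $(\Sigma_N^{-1})_{jj}$ is the minimum of $\|u\|_H^2$ among the $u\in H$ such that $D\pi_Nu$ is the $j$th basis vector.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function
\[
u(t)=N^{-k}\chi(Nt-j)\,(Nt-j-1)^{k-1}
\]
is admissible. Uniformly in $j$, we have $\|u\|_{L^2}=O(1/N)$ and $\|u\|_{H^k}=O(N^{-1/2})$. Since $\nu+\frac12<k$, interpolation between Sobolev norms gives $\|u\|_H=o(N^{-1/2})$.
\end{proof}

We can now formulate the limit problem. For $x>0$ let
\[
b(x)=\begin{cases}0\ \text{ if }x\ge1,\quad+\infty\ \text{ if }x<1,&0\le\alpha<\frac12,\\ b_*(x),&\alpha=\frac12,\\ -\log x,&\alpha>\frac12,\end{cases}
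\]
and put $b(0)=+\infty$. For $u\in H\cap C$, the derivative $u^{(k)}$ is a nonnegative measure on $(0,1)$. We write $u^{(k)}_{\rm ac}$ for the density of its absolutely continuous part, and we set
\begin{equation}\label{energy}
\mathcal E(u)=\frac12\|u\|_H^2+\frac1{2\sigma^2}\sum_{i=1}^nu(x_i)^2+\int_0^1b\big(u^{(k)}_{\rm ac}(t)\big)\,dt .
\end{equation}
The logarithmic case needs a lower bound. With $\beta(t)=(t(1-t))^{k-1}$, we have
\begin{equation}\label{weight}
-\log z\ge1+\log\beta-\beta z\quad(z>0),\qquad\quad\int_0^1\beta\,du^{(k)}\le4\|u\|_E\quad(u\in C),
\end{equation}
the second inequality being an integration by parts. So $\mathcal E$ takes its values in $(-\infty,+\infty]$.

\begin{theorem}\label{profile}
Assume \eqref{H5}, or let $U$ be the spline prior. Then $\mathcal E$ has a unique minimizer $w$ on $H\cap C$, and $w\ne0$. For all values $y_1,\dots,y_n$,
\[
\frac{m_N}{a_N}\longrightarrow w\quad\text{in }E,\qquad\quad\EE_N\Big\|\frac{U_N}{a_N}-w\Big\|_E\longrightarrow0 .
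\]
\end{theorem}

\begin{proof}
Put $w_N=m_N/a_N$, and put $e_N=0$ when $\alpha\le\frac12$. Define
\[
B_N=a_N^{-2}\big(S_{\Sigma_N}(Dm_N)-e_N\big).
\]

\emph{Step 1: upper bound.} Call $u\in C^\infty[0,1]$ a test function if $u^{(k)}>1$ (when $\alpha<\frac12$) or $u^{(k)}>0$ (when $\alpha\ge\frac12$). For such a $u$, $(D\pi_Nu)_j-u^{(k)}(t_j)\to0$ uniformly in $j$. We compare $m_N$ with $a_N\pi_Nu$ in Proposition \ref{mean}, and we apply Propositions \ref{obstacle}--\ref{logb}. This gives
\begin{equation}\label{upper}
\limsup_N\Big\{\frac12\|w_N\|_{H_N}^2+\frac1{2\sigma^2}\sum_i\Big(w_N(x_i)-\frac{y_i}{a_N}\Big)^2+B_N\Big\}\le\mathcal E(u).
\end{equation}

Now let $u\in H\cap C$ have finite energy, and extend it to an element of $H^{\nu+1/2}(\RR)$. Let $\varphi$ be an even mollifier supported in $[-1,1]$, and let $\varphi_\delta=\delta^{-1}\varphi(\cdot/\delta)$. For $0<r<1$, $\delta<(1-r)/2$ and $\varepsilon>0$, the function
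\[
t\longmapsto r^{-k}(u*\varphi_\delta)\big(\tfrac12+r(t-\tfrac12)\big)+\varepsilon t^k
\]
is a test function. By Jensen's inequality and the monotonicity of $b$, its barrier term is at most
\[
\frac1r\int_{|t-1/2|\le r/2}\big(b(u^{(k)}_{\rm ac})*\varphi_\delta\big)(t)\,dt .
\]
As $\varepsilon,\delta\to0$ and then $r\to1$, the function tends to $u$ in $H$, and this bound tends to $\int b(u^{(k)}_{\rm ac})$. So \eqref{upper} holds with $\inf\mathcal E$ on the right.

\emph{Step 2: compactness.} If $\alpha\le\frac12$, then $B_N\ge0$. If $\alpha>\frac12$, put $z=Dw_N$ and $\beta_j=\beta(t_{j+k-1})$. The measure
\[
\vartheta_N=\frac1N\sum_j\beta_jz_j\,\delta_{t_{j+k-1}}
\]
has mass $\int\beta\,dw_N^{(k)}\le4\|w_N\|_E$. Proposition \ref{logb} and \eqref{weight} then give $-B_N\lesssim1+\|w_N\|_{H_N}$. In all cases, \eqref{upper} shows that $\|w_N\|_{H_N}$ and $B_N$ are bounded. By $(*)$, every subsequence has a further subsequence along which $w_N\to w_\infty\in H\cap C$ in $E$. We claim that, along it,
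\begin{equation}\label{lower}
\liminf B_N\ge\int_0^1b\big((w_\infty)^{(k)}_{\rm ac}\big).
\end{equation}

\emph{Step 3: proof of \eqref{lower} for $\alpha\le\frac12$.} Let $I=[2\delta,1-2\delta]$. For each integer $|l|\le\delta N$, keep only the coordinates $j+l$ with $t_j\in I$. Since $\Sigma_N$ is Toeplitz, the resulting submatrix does not depend on $l$. We average over $l$ with probability weights $\omega_l$ proportional to $\varphi_\delta(l/N)$. By Proposition \ref{barrier}(a), $S_{\Sigma_N}(Dm_N)$ is at least the barrier of this submatrix at the vector with coordinates $a_N\sum_l\omega_l(Dw_N)_{j+l}$.

A summation by parts shows that $\sum_l\omega_l(Dw_N)_{j+l}-x_\delta(t_j)\to0$ uniformly for $t_j\in I$, where $x_\delta=w_\infty^{(k)}*\varphi_\delta$. Hence, for $\varepsilon>0$ and $N$ large,
\[
B_N\ge a_N^{-2}S_N(I,x_\delta+\varepsilon).
\]
Let $\alpha<\frac12$. Since $B_N$ is bounded, Proposition \ref{obstacle}, applied on subintervals, forces $x_\delta\ge1$ on $I$. Letting $\delta\to0$ gives $(w_\infty)^{(k)}_{\rm ac}\ge1$ almost everywhere, and \eqref{lower} follows. For $\alpha=\frac12$, Proposition \ref{critical} gives $\liminf B_N\ge\int_Ib_*(x_\delta+\varepsilon)$. We let $\varepsilon,\delta\to0$ and use Fatou's lemma.

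\emph{Step 4: proof of \eqref{lower} for $\alpha>\frac12$.} We may assume that $B_N$ converges and that $\vartheta_N$ converges weakly to a finite measure $\vartheta$ on $[0,1]$. On $(0,1)$ we have $\vartheta=\beta\,w_\infty^{(k)}$. Partition $[0,1]$ into intervals $I$ whose common endpoints are not atoms of $\vartheta$. Jensen's inequality on each of them gives
\[
\limsup\frac1N\sum_j\log(\beta_jz_j)\le\sum_I|I|\log\frac{\vartheta(I)}{|I|}.
\]
Along nested partitions with mesh tending to zero, the step functions $\vartheta(I)/|I|$ converge almost everywhere to $\beta\,(w_\infty)^{(k)}_{\rm ac}$. They are bounded in $L^1$, so the positive parts of their logarithms are uniformly integrable. By Fatou's lemma, the left side is at most $\int\log\big(\beta\,(w_\infty)^{(k)}_{\rm ac}\big)$. Since $N^{-1}\sum_j\log\beta_j\to\int\log\beta$, Proposition \ref{logb} gives \eqref{lower}.

\emph{Step 5: conclusion.} Steps 1--4 and $(*)$ give $\mathcal E(w_\infty)\le\inf\mathcal E$. The functional $\mathcal E$ is strictly convex on its domain. So its minimizer $w$ is unique, and the whole sequence $w_N$ converges to it. Since $\mathcal E(0)=+\infty$, we have $w\ne0$. The last assertion follows from Proposition \ref{fluct}.
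\end{proof}

Multiplying the kernel and $\sigma^2$ by a temperature $T>0$ changes the posterior density into a multiple of $\one_C\,e^{-J_N/2T}$, and it leaves the MAP unchanged. Without constraints the mean equals the MAP at every temperature. Under constraints, the correspondence for the mean has a sharp threshold.

\begin{cor}
Under the assumptions of Theorem \ref{profile}, let $m_N^{T}$ be the posterior mean at temperature $T$. Then $m_N^{T_N}\to\widehat u$ in $E$ for all values $y_1,\dots,y_n$ if and only if $T_Na_N^2\to0$.
\end{cor}

\begin{proof}
Put $\tau_N=\sqrt{T_N}\,a_N$. Since $C$ is a cone, $m_N^T$ is $\sqrt T$ times the posterior mean at temperature $1$ for the data $y_i/\sqrt T$. If all $y_i=0$, then $\widehat u=0$ and $m_N^{T_N}=\tau_N(w+o(1))$. The condition is therefore necessary.

Conversely, let $\tau_N\to0$. The MAP $\widehat u_N$ tends to $\widehat u$, as in \cite{BG}. For our grids this follows from $(*)$ and $J_N(\widehat u_N)\le J_N(\pi_N\widehat u)\le J(\widehat u)+o(1)$. It remains to show that $\|m_N^{T_N}-\widehat u_N\|_{H_N}\to0$.

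Let $\alpha\le\frac12$. By Proposition \ref{mean}, $m_N^T$ minimizes $\frac12J_N(v)+TS_{\Sigma_N'}(Dv/\sqrt T)$. We compare it with $\widehat u_N+2\tau_N\pi_N(t^k)$. The barrier is nonnegative and $S_N([0,1],2)=O(a_N^2)$, so $J_N(m_N^{T_N})\le J_N(\widehat u_N)+O(\tau_N)$. The strong convexity of $J_N$ gives the result.

Let $\alpha>\frac12$. Apply the divergence theorem to the field $(v-\widehat u_N)e^{-J_N(v)/2T}$ on $C\cap H_N$. The boundary flux is nonnegative, because this set is convex and contains $\widehat u_N$. So the posterior expectation of $\frac12J_N'(v)(v-\widehat u_N)$ is at most $(N+1)T$. On $C\cap H_N$ this quantity is at least $\|v-\widehat u_N\|^2_{H_N}$. Hence $\|m_N^{T_N}-\widehat u_N\|_{H_N}^2\le(N+1)T_N\to0$.
\end{proof}

\section{Conclusion}

The convergence of the MAP to the constrained spline gives no information on the posterior distribution. For a stationary prior, the discretized posterior has a limit exactly when the constraint has positive probability, that is, when the constrained derivatives have continuous paths. No choice of knots changes this. For rougher priors of Mat\'ern or spline type, the posterior follows to first order a deterministic profile which ignores the observed values. Optimization and Bayesian simulation are then interchangeable only at temperatures $o(a_N^{-2})$.

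Two questions remain open. For an arbitrary stationary kernel, Theorem \ref{main} places the blow-up in every neighborhood of $Q$, and we do not know whether it always occurs on $Q$ itself. The exact profile for unequally spaced knots, or in higher dimension, is also unknown.

\end{document}
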